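\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Distributed Mean Estimation:\\ Random vs Fixed Node Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unbiased encoders which replace all but $s$ entries of a vector in $\R^d$, in expectation, by one of $m$ numbers called node centers. Kone\v{c}n\'y and Richt\'arik compute the centers from the data and randomize only the assignment of entries to them. We ask what worst-case error is achievable when the centers are random too. For $m\ge2$ and $L=\ln\frac{d}{m+s}$, the optimal normalized mean squared error is
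\[
\left(1+\cO\left(\tfrac{\ln L}{L}\right)\right)(z\coth z-1),\qquad z=\frac{L}{2(m-1)},
\]
as $L\to\infty$, uniformly in $m$ and $s$. It is attained in linear time, without rotations or shared randomness. For constant $m$ this error is logarithmic in $d/(s+1)$, whereas the best fixed centers suffer polynomial error. We also identify an asymptotically optimal common rotation for encoders with two centers: a single randomized Hadamard transform gives error at most $1.6073\ldots$ at one bit per entry, and no random rotation achieves a smaller constant as $d\to\infty$.
\end{abstract}

\section{Introduction}

Each of $n$ nodes holds a vector $X_i\in\R^d$, and a server wants to learn $X\eqdef\frac1n\sum_iX_i$. Node $i$ sends a random vector $Y_i$ which has mean $X_i$ and a short description, and the server averages what it receives. The vectors are arbitrary.

A common kind of short description consists of a table of $m$ numbers, a pointer into the table for most entries, and a list of about $s$ exceptional entries written out in full. Following Kone\v{c}n\'y and Richt\'arik~\cite{KR}, we call the numbers in the table \emph{node centers}. Their main protocol has $m=1$, their ternary protocol has $m=2$, and binary quantization~\cite{Suresh} has $m=2$ and $s=0$.

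In these protocols the centers are a deterministic function of the data. To see what this costs, take $m=2$, $s=0$ and the vector $(1,-1,0,\dots,0)$. Unbiasedness forces the centers to enclose $[-1,1]$, so each zero is encoded with variance at least one. Random centers need to be far apart only occasionally. This paper determines how much can be gained in this way.

\subsection{Background and Contributions}

Let $\bar x$ be the average entry of $x\in\R^d$, and put $\sigma(x)\eqdef\|x-\bar x\one\|^2$ and $R\eqdef\frac1n\sum_i\sigma(X_i)$. By the \emph{error} of a protocol we mean the factor $\omega$ in a bound $MSE\le\omega R/n$. Much of the literature normalizes by $\|x\|^2\ge\sigma(x)$, as we do whenever a rotation is involved. Our hard inputs have $\bar x=0$, so the results without rotation hold in both normalizations.

At one bit per entry, the protocol of~\cite{KR} has error $r-1$, where $r$ is the length of a floating point number. That paper leaves open whether more centers improve the trade-off, and which random rotation should precede the encoder. Fixed centers have since been studied at length. Geometrically spaced levels give constant error with $\cO(\log d)$ centers~\cite{Natural,NUQSGD}, and the best fixed centers for a given vector can be computed quickly~\cite{ASQ}. Bounded support quantization sends a fraction $p$ of the entries exactly and has error at most $1/(p(m-1)^2)$. QUIC-FL~\cite{QUIC} reduces this with a rotation common to all nodes and with tables indexed by shared randomness; see~\cite{RHT} for its current guarantees and~\cite{Better} for input-dependent tables of this kind.

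Two recent works are closest to ours. Jiang, Gao and Cai~\cite{JGC} find the optimal unbiased one-bit code for a known scalar distribution. Lemma~\ref{lem:two} is essentially their formula for an empirical distribution, and Section~\ref{sec:rot} uses their Gaussian code. Feng et al.~\cite{DASH} apply one Hadamard transform, shift a nonuniform grid by a random offset, and correct the reconstruction values to remove the bias. Their guarantee is asymptotic in the number of levels. Our encoder uses the same shift-and-correct device, a descendant of subtractive dithering~\cite{Roberts}, with a different grid and no rotation. The order $\log d$ for two centers is also related to the fact that every vector has cosine $\Omega(1/\sqrt{\log d})$, in absolute value, with some $0/1$ vector~\cite{BN,Lev}.

To our knowledge, the optimal worst-case error as a function of $(d,m,s)$ has not been determined before. Our results are as follows.
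\begin{enumerate}
\item \emph{The optimal error.} We find it, with the sharp constant, for all $m\ge2$ and $s\ge0$ with $m+s=o(d)$ (Theorem~\ref{thm:main}). For $m=2$ and $s=0$ we find it exactly, and it lies within $1/16$ of $\frac12\ln(d-1)$ (Theorem~\ref{thm:two}).
\item \emph{An exponential separation.} For constant $m$, every choice of fixed centers has error $\Omega((d/(s+1))^{1/m})$ (Theorem~\ref{thm:fixed}).
\item \emph{Better guarantees at practical sizes.} With no rotation and no shared randomness, our linear-time encoder improves on all four published single-transform guarantees of QUIC-FL (Table~\ref{tbl}). It also reduces the error $r-1$ of~\cite{KR} to $\ln(2r)$ at almost the same cost.
\item \emph{The optimal rotation.} For $m=2$ and $s=0$, one randomized Hadamard transform is asymptotically optimal among all common rotations (Theorem~\ref{thm:rot}). Its error is below $1.608$, compared with the bounds $2\ln d+2$ of~\cite{Suresh} and $4.831$ of~\cite{QUIC} for the same transform.
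\end{enumerate}
Our lower bounds concern the message format described above, and not arbitrary bit strings. For instance, variable-length coding gives constant error with $\cO(d)$ bits~\cite{Suresh}. A separate uniform rotation for each node, which the server must invert separately, gives error about $\pi/2-1$ at one bit per entry~\cite{DRIVE}.

\subsection{Outline}

Section~\ref{sec:model} defines the encoders we compare. Section~\ref{sec:enc} introduces our protocol and computes its error, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:opt} proves optimality and the separation from fixed centers. Section~\ref{sec:rot} treats rotations, and Section~\ref{sec:further} discusses extensions.

\section{Encoders and Node Centers}\label{sec:model}

Throughout, $m\ge1$ and $s\ge0$ are integers. As in~\cite{KR}, a real number is charged $r$ bits and treated as exact.

\begin{definition}[Encoder with $m$ Centers]
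An \emph{$(m,s)$-encoder} assigns to each $x\in\R^d$ a random vector $Y\in\R^d$ and a random set $C$ of at most $m$ real numbers such that
\[
\E Y=x,\qquad \E|S|\le s,\qquad\text{where } S\eqdef\{j: Y(j)\notin C\}.
\]
It has \emph{fixed centers} if $C$ is a deterministic function of $x$.
\end{definition}

The entries of $Y$ may be dependent, and those in $S$ need not agree with $x$.

\begin{example}[The $k$-ary Protocols]
The $k$-ary protocol of~\cite{KR}, with any data-dependent choice of its parameters and at most $s$ exceptional entries in expectation, is a $(k-1,s)$-encoder with fixed centers.
\end{example}

\begin{definition}[Optimal Error]
Let
\[
\omega(d,m,s)\eqdef\inf\ \sup_{x:\,\sigma(x)>0}\frac{\E\|Y-x\|^2}{\sigma(x)},
\]
where the infimum is over all $(m,s)$-encoders. Restricting it to fixed centers defines $\omega_{\rm fix}(d,m,s)$.
\end{definition}

Constant vectors can be sent without error. If the nodes encode independently, then
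\begin{equation}\label{eq:mse}
MSE\eqdef\E\Big\|\frac1n\sum_{i=1}^nY_i-X\Big\|^2=\frac1{n^2}\sum_{i=1}^n\E\|Y_i-X_i\|^2 .
\end{equation}
Thus $\omega(d,m,s)$ is the best constant in $MSE\le\omega R/n$, for every $n$, and we may work with a single vector $x$.

The answer involves two functions of $z>0$:
\[
\varphi(z)\eqdef z\coth z-1=\sum_{k\ge1}\frac{2z^2}{z^2+\pi^2k^2},\qquad
\kappa(z)\eqdef\frac{\tanh z}{z}=\frac1{1+\varphi(z)} .
\]
The classical series above shows that $\varphi(z)$ increases and $\varphi(z)/z^2$ decreases. Hence
\begin{equation}\label{eq:phi}
z\varphi'(z)\le2\varphi(z),\qquad \varphi(z)\le\varphi(az)\le a^2\varphi(z)\quad(a\ge1).
\end{equation}
It also follows that $\kappa$ decreases and that $1-\kappa(z)=\kappa(z)\varphi(z)\ge\kappa(1)\varphi(1)\min\{1,z^2\}$. Finally, $\varphi(z)\le\min\{z,z^2/3\}$, with asymptotic equality at both ends of the range.

\section{A Family of Encoding Protocols with Random Centers}\label{sec:enc}

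\subsection{Encoding Protocol}

The parameters are $m\ge2$, $0\le s<d$, and a real $\epsilon\ge0$ with $s+\epsilon>0$. Let $I$ consist of the $s$ indices with the largest values of $|x(j)-\bar x|$, and let $M=\max_{j\notin I}|x(j)-\bar x|$. If $M=0$, output $Y=x$ and $C=\{\bar x\}$. Otherwise set
\[
\lambda=M\sqrt{\frac{s+\epsilon}{d-s}},\qquad
\ell=\arsinh\sqrt{\frac{d-s}{s+\epsilon}},\qquad
z=\frac{\ell}{m-1}.
\]
For $j\notin I$ we can then write $x(j)=\bar x+\lambda\sinh\tau_j$ with $|\tau_j|\le\ell$.

The node draws one private uniform number $U\in[0,1)$ and forms the centers
\[
\mu_k=\bar x+\frac{\lambda z}{\sinh z}\sinh c_k,\qquad c_k=-\ell+z(2k+1-2U),\qquad k=0,\dots,m-1 .
\]
Its output is
\begin{equation}\label{eq:enc}
Y(j)=\begin{cases}x(j)&\text{if }j\in I,\\ \mu_{K_j}&\text{otherwise,}\end{cases}
\qquad K_j=\left\lfloor\frac{\tau_j+\ell}{2z}+U\right\rfloor\in\{0,\dots,m-1\}.
\end{equation}
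With linear-time selection, this takes $\cO(d+m)$ operations.

\begin{lemma}[Unbiasedness]
Protocol \eqref{eq:enc} is an $(m,s)$-encoder, and $|S|\le s$ always.
\end{lemma}

\begin{proof}
Clearly $S\subseteq I$. Fix $j\notin I$. The fractional part of $(\tau_j+\ell)/(2z)+U$ is uniform, so $c_{K_j}$ is uniform on $(\tau_j-z,\tau_j+z]$. Therefore
\[
\E\sinh c_{K_j}=\frac{\cosh(\tau_j+z)-\cosh(\tau_j-z)}{2z}=\frac{\sinh z}{z}\sinh\tau_j ,
\]
which gives $\E Y(j)=x(j)$.
\end{proof}

\begin{lemma}[Mean Squared Error]\label{lem:upper}
Protocol \eqref{eq:enc} satisfies $\E\|Y-x\|^2\le(1+\epsilon)\varphi(z)\sigma(x)$. In particular, taking $\epsilon=0$,
\begin{equation}\label{eq:upper}
\omega(d,m,s)\le\varphi\left(\frac{\ln(4d/s)}{2(m-1)}\right)\qquad\text{for } 1\le s<d .
\end{equation}
\end{lemma}

\begin{proof}
For $j\notin I$, the identity $\cosh2c=1+2\sinh^2c$ gives
\[
\E\sinh^2c_{K_j}=\frac12\left(\frac{\sinh2z}{2z}\left(1+2\sinh^2\tau_j\right)-1\right).
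\]
Multiply by $\lambda^2z^2/\sinh^2z$ and subtract $(x(j)-\bar x)^2$. Since $z\varphi'(z)=z\coth z-z^2/\sinh^2z$, we obtain
\[
\E(Y(j)-x(j))^2=\varphi(z)(x(j)-\bar x)^2+\frac{\lambda^2}2z\varphi'(z)
\overset{\eqref{eq:phi}}{\le}\varphi(z)\left((x(j)-\bar x)^2+\lambda^2\right).
\]
Now sum over $j\notin I$. The entries sent exactly pay for the additive term:
\[
(d-s)\lambda^2=(s+\epsilon)M^2\le\sum_{j\in I}(x(j)-\bar x)^2+\epsilon\sigma(x).
\]
This proves the first claim. For $\epsilon=0$ we have $e^\ell=\sqrt{d/s-1}+\sqrt{d/s}\le\sqrt{4d/s}$, which gives \eqref{eq:upper}.
\end{proof}

\subsection{Communication Protocol}

The node transmits the centers, the labels $K_j$, the set $I$ and the entries in $I$. This takes at most
\begin{equation}\label{eq:cost}
mr+d\lceil\log_2m\rceil+\left\lceil\log_2\tbinom ds\right\rceil+sr
\end{equation}
bits. The server reads the message just as it would with fixed centers, and never needs $U$.

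\section{Examples}\label{sec:ex}

\begin{example}[About One Bit per Entry]
Let $m=2$ and $s=d/r^2$, assumed to be an integer. By \eqref{eq:cost} and \eqref{eq:upper}, each node sends $d(1+\cO(1/r))+2r$ bits, and
\[
MSE\le\varphi(\ln 2r)\,\frac Rn\le\ln(2r)\,\frac Rn .
\]
For $r=32$ and large $d$, the error is below $3.17$ at $1.043$ bits per entry. The uniform-probability protocol of~\cite{KR} has error above $29$ at this cost.
\end{example}

\begin{example}[A Fixed Fraction of Exact Entries]
Let $s=pd$ with $p=2^{-9}$, the value used by QUIC-FL, and let $m=2^b$. Table~\ref{tbl} compares \eqref{eq:upper} with the published worst-case bounds. Our bounds are smaller than those known for QUIC-FL with one Hadamard transform, although that method uses shared randomness and a larger budget of exact entries. With two transforms, QUIC-FL has smaller bounds; we return to its one-bit case in Remark~\ref{rem:quic}.
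\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Protocol & Transforms & $s/d$ & $b=1$ & $b=2$ & $b=3$ & $b=4$\\ \hline
Bounded support \cite{QUIC} & 0 & $p$ & 512 & 56.9 & 10.5 & 2.28\\
\textbf{Protocol \eqref{eq:enc}} & 0 & $p$ & \textbf{2.816} & \textbf{0.489} & \textbf{0.097} & \textbf{0.0215}\\
QUIC-FL \cite{QUIC} & 1 & $3.2p$ & 4.831 & 0.692 & 0.131 & 0.0272\\
QUIC-FL, $d\to\infty$ \cite{RHT} & 2 & $p$ & 1.520 & 0.223 & 0.044 & 0.0098\\ \hline
\end{tabular}
\caption{Worst-case error bounds with $b$-bit labels and $p=2^{-9}$.}
\label{tbl}
\end{table}

\section{Optimal Encoders}\label{sec:opt}

We now show that protocol \eqref{eq:enc} cannot be improved to leading order. The first step reduces lower bounds to a clustering question.

\begin{lemma}[Reduction to Clustering]\label{lem:proj}
Let $\E Y=y\ne0$. Let $P$ be the random orthogonal projection onto the vectors that are constant on each level set of $Y$, and let $D=\|y-Py\|^2$. Then
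\[
\frac{\E\|Y-y\|^2}{\|y\|^2}\ \ge\ \frac{\|y\|^2}{\E\|Py\|^2}-1=\frac{\E D}{\|y\|^2-\E D}.
\]
\end{lemma}

\begin{proof}
Since $PY=Y$, we have $\|y\|^2=\E\langle Y,Py\rangle\le(\E\|Y\|^2\,\E\|Py\|^2)^{1/2}$. It remains to use $\E\|Y-y\|^2=\E\|Y\|^2-\|y\|^2$ and $\|Py\|^2=\|y\|^2-D$.
\end{proof}

\begin{remark}[One Center]
Randomizing a single center cannot give logarithmic error. Let $d$ be even, let $s\ge1$, and let $y\in\{\pm1\}^d$ have sum zero. For $m=1$ the complement of $S$ is empty or a level set, so $\|Py\|^2\le|S|+|\sum_{j\notin S}y(j)|\le2|S|$. Hence $\omega(d,1,s)\ge d/(2s)-1$.
\end{remark}

\subsection{A Hard Input}

We need a vector which clusters badly for every number of clusters. We take one whose partial sums follow a half-ellipse. It is a truncated discrete form of the witness used for two levels in~\cite{JGC}. The following identity lets us handle any number of levels. For $0\le t\le d$ put
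\[
w_t\eqdef\sqrt{\frac{t(d-t)}{d}},\qquad\theta_t\eqdef\frac14\ln\frac{t}{d-t},
\]
with $\theta_0=-\infty$, $\theta_d=+\infty$ and $\tanh(+\infty)=1$.

\begin{lemma}[Chord Identity]\label{lem:chord}
For $0\le a<b\le d$,
\[
\frac{(w_b-w_a)^2}{b-a}=\tanh(\theta_b-\theta_a)-\frac{b-a}{d}.
\]
\end{lemma}

\begin{proof}
Let $u=\sqrt{b(d-a)}$ and $v=\sqrt{a(d-b)}$, so that $u^2-v^2=d(b-a)$ and $uv=dw_aw_b$. Then
\[
\tanh(\theta_b-\theta_a)=\frac{u-v}{u+v}=\frac{(u-v)^2}{d(b-a)},
\]
and $(u-v)^2=d(a+b)-2ab-2dw_aw_b=d(w_b-w_a)^2+(b-a)^2$.
\end{proof}

Given an integer $1\le q<d/2$, define
\begin{equation}\label{eq:hard}
y(t)=\begin{cases}w_q/q& t\le q,\\ w_t-w_{t-1}& q<t\le d-q,\\ -w_q/q& t>d-q,\end{cases}
\qquad\Lambda\eqdef\theta_{d-q}-\theta_q=\frac12\ln\frac{d-q}{q}.
\end{equation}
Since $w$ is concave, $y$ is nonincreasing. Its entries sum to zero and lie in $[-q^{-1/2},q^{-1/2}]$. Its $t$-th partial sum is $w_t$ whenever $q\le t\le d-q$ or $t\in\{0,d\}$. Denote its $k$-means cost by
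\[
D_k\eqdef\min_{1\le|C|\le k}\sum_{t=1}^d\dist(y(t),C)^2 .
\]

\begin{lemma}[Clustering the Hard Input]\label{lem:hard}
The vector \eqref{eq:hard} has the following properties.
\begin{enumerate}
\item[(i)] $\|y\|^2=1+\sum_{t=q+1}^{d-q}\tanh(\theta_t-\theta_{t-1})=1+\Lambda-\eta$, where $0\le\eta\le1/(16q^2)$.
\item[(ii)] $\|y\|^2-D_2\le1$.
\item[(iii)] For $k\ge2$ and $z=\Lambda/(k-1)$, we have $\|y\|^2-D_k\le\Lambda\kappa(z)+\min\{1,2\kappa(z)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut $\{1,\dots,d\}$ into intervals after positions $t_1<\dots<t_h$ in $[q,d-q]$, where $h\ge1$. Let $P$ replace each entry by the mean of its interval. An interval $(a,b]$ contributes $(w_b-w_a)^2/(b-a)$ to $\|Py\|^2$. In Lemma~\ref{lem:chord}, the hyperbolic tangent equals $1$ for each of the two outer intervals, and the terms $(b-a)/d$ add up to $1$. Hence
\begin{equation}\label{eq:cuts}
\|Py\|^2=1+\sum_{i=2}^{h}\tanh(\theta_{t_i}-\theta_{t_{i-1}}).
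\end{equation}

(i) Using all cuts $q,\dots,d-q$ gives $Py=y$ and the first equality. The increments $\delta_t=\theta_t-\theta_{t-1}$ add up to $\Lambda$ and satisfy $0<\delta_t\le\frac14(\frac1{t-1}+\frac1{d-t})$. Using $0\le\delta-\tanh\delta\le\delta^3/3$ and $(a+b)^3\le4(a^3+b^3)$, we get
\[
0\le\eta\le\frac1{24}\sum_{t\ge q}t^{-3}\le\frac1{24}\left(\frac1{q^3}+\frac1{2q^2}\right)\le\frac1{16q^2}.
\]

(ii), (iii) Take an optimal set of $k$ centers and assign each entry to the nearest one, breaking ties upwards. The clusters are intervals of indices. Equal entries share a cluster, so all cuts lie in $[q,d-q]$. Moving each center to the mean of its cluster does not increase the cost, so $\|y\|^2-D_k\le\|Py\|^2$ for this partition. If there is one cluster, then $Py=0$. In all cases, \eqref{eq:cuts} gives
\[
\|y\|^2-D_k\le1+\sum_{i=1}^{k-2}\tanh a_i\qquad\text{for some }a_i\ge0\text{ with }\sum_ia_i\le\Lambda .
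\]
This proves (ii). By concavity, $\tanh a_i\le\tanh z+(a_i-z)\sech^2z$. Since $\Lambda=(k-1)z$, it follows that
\[
\|y\|^2-D_k\le\Lambda\kappa(z)+e(z),\qquad e(z)\eqdef1-\tanh z+z\sech^2z .
\]
We have $e(z)\le1$ because $z\le\sinh z\cosh z$. Further, $1-\tanh z\le\sech^2z$, so $e(z)\le(1+z)\sech^2z$. This is at most $2\kappa(z)$, because $z\le\sinh z$ and $1+z\le2\cosh z$.
\end{proof}

\subsection{Optimal Error for Random Centers}

\begin{theorem}[Optimal Error]\label{thm:main}
There are absolute constants $c$ and $L_0$ such that, whenever $m\ge2$, $s\ge0$ and $L\eqdef\ln\frac d{m+s}\ge L_0$,
\[
\left(1-\frac{c\ln L}{L}\right)\varphi\left(\frac{L}{2(m-1)}\right)\le\omega(d,m,s)\le\left(1+\frac{c\ln L}{L}\right)\varphi\left(\frac{L}{2(m-1)}\right).
\]
The upper bound is achieved by an encoder which runs in $\cO(d)$ time and always has $|S|\le s$.
\end{theorem}

\begin{proof}
All implied constants are absolute, and $L$ is large. Both halves use $k=\lfloor(m-1)/L\rfloor$. By \eqref{eq:phi}, a relative change of $\cO(\ln L/L)$ in the argument of $\varphi$ causes a relative change of $\cO(\ln L/L)$ in its value.

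\emph{Upper bound.} We have $m-k-1\ge(m-1)(1-1/L)>0$. Run protocol \eqref{eq:enc} with $m-k$ centers, $s+k$ exact entries and $\epsilon=1/L$. Adding the values of $k$ of the exact entries to $C$ makes this an $(m,s)$-encoder. Since $k+1/L\ge(k+1)/L\ge m/(2L^2)$, we have $s+k+\epsilon\ge(m+s)/(2L^2)$. Therefore
\[
\ell\le\arsinh\left(\sqrt2\,Le^{L/2}\right)=\frac L2+\cO(\ln L).
\]
Lemma~\ref{lem:upper} bounds the error by $(1+1/L)\,\varphi(\ell/(m-k-1))$, which gives the claim.

\emph{Lower bound.} Apply any $(m,s)$-encoder to the vector \eqref{eq:hard} with $q=\lceil L(m+s)\rceil$. Then $\Lambda=\frac12(L-\ln L)+\cO(1)\ge L/4$. Put $z=\Lambda/(m-1)$, and let $P$ and $D$ be as in Lemma~\ref{lem:proj}.

We first trade the exceptional entries for $h\ge0$ additional centers. Outside $S$, the vector $Py$ takes at most $m$ values, all in $B=[-q^{-1/2},q^{-1/2}]$. Take a nonempty set of at most $m$ points of $B$ containing these values, and add the $h$ points which divide $B$ into $h+1$ equal parts. Every entry of $y$ is within $2q^{-1/2}/(h+1)$ of the resulting set. Hence $D_{m+h}\le D+4|S|/(q(h+1)^2)$. As $\E|S|\le s\le q/L$,
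\begin{equation}\label{eq:trade}
\E D\ge D_{m+h}-\frac{4}{L(h+1)^2}.
\end{equation}

Take $h=0$. Since $\Lambda\kappa(z)\ge\Lambda\kappa(\Lambda)=\tanh\Lambda\ge\frac12$, Lemma~\ref{lem:hard}(iii) gives
\begin{equation}\label{eq:den}
\|y\|^2-\E D\le(\Lambda+2)\kappa(z)+\frac4L=\Lambda\kappa(z)\left(1+\cO(1/L)\right).
\end{equation}

Next take $h=k$, and let $z'=\Lambda/(m+k-1)$. Parts (i) and (iii) of Lemma~\ref{lem:hard} give $D_{m+k}\ge\Lambda(1-\kappa(z'))-1/(16q^2)$. Since $q\ge L(k+1)$, \eqref{eq:trade} yields
\[
\E D\ge\Lambda\kappa(z')\varphi(z')-\frac5{L(k+1)^2}.
\]
We have $z/(1+1/L)\le z'\le z$, so $\kappa(z')\varphi(z')\ge\kappa(z)\varphi(z)(1+1/L)^{-2}$ by \eqref{eq:phi}. Moreover,
\[
\frac1{(k+1)^2}\le\min\left\{1,\frac{L^2}{(m-1)^2}\right\}\le16\min\{1,z^2\}=\cO\left(\kappa(z)\varphi(z)\right).
\]
It follows that
\begin{equation}\label{eq:num}
\E D\ge\Lambda\kappa(z)\varphi(z)\left(1-\cO(1/L)\right).
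\end{equation}
Insert \eqref{eq:den} and \eqref{eq:num} into Lemma~\ref{lem:proj}. Since $\sigma(y)=\|y\|^2$, we obtain $\omega(d,m,s)\ge\varphi(z)(1-\cO(1/L))$. Finally, $z=\frac{L}{2(m-1)}(1-\cO(\ln L/L))$.
\end{proof}

The error is thus asymptotic to $L/(2(m-1))$ when $m\ll L$, and to $L^2/(12m^2)$ when $m\gg L$.

\subsection{Exact Error for Two Centers}

Let $F_x$ be the empirical distribution function of the entries of $x$, and define
\[
N(x)\eqdef\sqrt d\int_\R\sqrt{F_x(t)(1-F_x(t))}\,dt .
\]
The next lemma is the form that Theorem~1 of~\cite{JGC} takes in our setting. A short proof is in Appendix~\ref{app}.

\begin{lemma}[Two Centers, Given Input]\label{lem:two}
Let $d\ge3$. For every $x\in\R^d$, the minimum of $\E\|Y-x\|^2$ over $(2,0)$-encoders is $N(x)^2-\sigma(x)$. If $x$ is nonincreasing, then $N(x)=\langle x-\bar x\one,y\rangle$, where $y$ is the vector \eqref{eq:hard} with $q=1$.
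\end{lemma}

\begin{theorem}[Two Centers, Worst Case]\label{thm:two}
For $d\ge3$ we have $\omega_{\rm fix}(d,2,0)=d/2-1$, while
\[
\omega(d,2,0)=\sum_{t=2}^{d-1}\tanh(\theta_t-\theta_{t-1})=\frac12\ln(d-1)-\eta,\qquad0\le\eta\le\frac1{16}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:two} and the Cauchy--Schwarz inequality, $N(x)^2\le\sigma(x)\|y\|^2$, with equality at $x=y$. So $\omega(d,2,0)=\|y\|^2-1$, and Lemma~\ref{lem:hard}(i) applies.

For fixed centers, assume $\bar x=0$. Unbiasedness forces centers $a\le x_{\min}$ and $b\ge x_{\max}$, and entry $j$ then has variance $(b-x(j))(x(j)-a)$. The best choice is $a=x_{\min}$ and $b=x_{\max}$. Its total variance is $d\,x_{\max}|x_{\min}|-\sigma(x)\le(d/2-1)\sigma(x)$, with equality at $(1,-1,0,\dots,0)$.
\end{proof}

\subsection{A Lower Bound for Fixed Centers}

The separation persists for every constant number of centers, and exceptional entries do not remove it. In particular, no tuning of the $k$-ary protocols of~\cite{KR} with constant $k$ reaches logarithmic error.

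\begin{theorem}[Fixed Centers]\label{thm:fixed}
If $m\ge1$, $s\ge0$ and $d\ge4^{m+1}(s+1)$, then
\[
\omega_{\rm fix}(d,m,s)\ge\frac1{80(m+1)}\left(\frac{d}{4(s+1)}\right)^{1/m}.
\]
\end{theorem}

\begin{proof}
We build an input with $m+1$ groups of entries, each of which needs a center of its own. Let $\rho=(d/(4s+4))^{1/m}\ge4$. Let $A$ be the set of numbers $\rho^{(m-1)/2-i}$ for integers $0\le i\le(m-1)/2$. For each $a\in A$, give $x$ exactly $n_a=\lfloor d/(4a^2)\rfloor$ entries equal to $a$, and as many equal to $-a$. This uses at most $\frac d2\sum_{i\ge0}\rho^{-2i}\le8d/15$ entries. Set the remaining $n_0\ge d/3$ entries to zero. Since $d/(4a^2)\ge\rho(s+1)\ge4$,
\[
n_a\ge\frac d{5a^2},\qquad n_a\ge\rho s,\qquad n_0\ge\rho s,\qquad\sigma(x)\le\frac{(m+1)d}4 .
\]

Associate the interval $[a/2,\rho a/2)$ with the value $a$, and its mirror image with $-a$. If $m$ is even, also associate $(-\sqrt\rho/2,\sqrt\rho/2)$ with $0$. These are $m+1$ disjoint intervals, so one of them contains no center. Choose $j$ uniformly among the entries with the corresponding value, independently of $Y$. Put $Z=Y(j)-x(j)$ and $V=\E Z^2$. Then $\E Z=0$ and $\Pr(j\in S)\le1/\rho\le1/4$.

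If the value is $0$, then $V\ge\frac34\cdot\frac\rho4$, so $n_0V\ge d\rho/16$.

Otherwise we may assume by symmetry that the value is $a>0$. When $j\notin S$, either $Z<-a/2$ or $Z\ge(\rho/2-1)a\ge\rho a/4\ge a$. Hence the positive part of $Z$ satisfies $\E Z_+=\frac12\E|Z|\ge3a/16$. Splitting according to whether $j\in S$, and using Cauchy--Schwarz on that event, we get
\[
\frac{3a}{16}\le\E Z_+\le\frac{4V}{\rho a}+\sqrt{\frac V\rho}.
\]
The right side increases in $V$ and equals $3a/16$ at $V=\rho a^2/64$. So $V\ge\rho a^2/64$, and $n_aV\ge d\rho/320$.

In both cases $\E\|Y-x\|^2\ge d\rho/320$. Dividing by $\sigma(x)$ completes the proof.
\end{proof}

\section{Optimal Rotations}\label{sec:rot}

Let $Q$ be a random orthogonal matrix, independent of the data and known to all parties. Node $i$ applies a $(2,0)$-encoder, which may depend on $Q$, to $QX_i$. The server averages the messages and applies $Q^{-1}$ once. Each node sends $d+2r$ bits, and \eqref{eq:mse} holds conditionally on $Q$. Unbiasedness for each value of $Q$ is natural here: if all nodes had the same vector and encoder, a conditional bias would not decrease with $n$. The optimal error for a given law of $Q$ is
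\[
\omega_Q\eqdef\inf\ \sup_{x\ne0}\frac{\E\|Y-Qx\|^2}{\|x\|^2},
\]
where the infimum is over such encoders and the expectation includes $Q$.

A \emph{randomized Hadamard transform} is $Q=d^{-1/2}H\,\mathrm{diag}(\zeta)$, where $H$ is a $d\times d$ Hadamard matrix and $\zeta_1,\dots,\zeta_d$ are independent uniform signs. Let $G$ be a standard Gaussian variable with distribution function $\Phi$, and put
\[
g(t)\eqdef\sqrt{\Phi(t)(1-\Phi(t))},\qquad J\eqdef\int_\R g(t)\,dt .
\]
Numerically, $J^2=2.60739\ldots$~\cite{JGC}.

The Gaussian code of~\cite{JGC} draws a threshold $T$ with density $g/J$ and encodes $\xi\in\R$ as
\begin{equation}\label{eq:gauss}
\hat\xi=\frac{J}{g(T)}\left(1_{(\xi>T)}-1+\Phi(T)\right).
\end{equation}
Its mean is $\int(1_{(\xi>t)}-\Pr(G>t))\,dt=\xi$, and its second moment is
\[
v(\xi)=J\int_{-\infty}^\xi\frac{\Phi^2}{g}+J\int_\xi^\infty\frac{(1-\Phi)^2}{g}.
\]
By Fubini's theorem, $\E v(G)=J\int\Phi(1-\Phi)/g=J^2$.

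After one Hadamard transform, an entry is a weighted sum of signs, which can be far from Gaussian. We show that no such sum is worse for this code than the Gaussian. The new step is the convexity of $v''$. The comparison that follows from it is an argument of Eaton~\cite{Eaton}.

\begin{lemma}[Gaussian Comparison]\label{lem:eaton}
The function $v''$ is convex. Consequently, $\E v(\sum_ia_i\zeta_i)\le J^2$ whenever $\sum_ia_i^2=1$.
\end{lemma}

\begin{proof}
Let $u=2\Phi-1$. Then $g=\frac12\sqrt{1-u^2}$, so $v'=2Ju/\sqrt{1-u^2}$ and $v''=2Ju'(1-u^2)^{-3/2}$. We use the classical identity
\[
1-u(t)^2=\frac4\pi e^{-t^2/2}W(t),\qquad W(t)\eqdef\int_0^1\frac{e^{-t^2b^2/2}}{1+b^2}\,db .
\]
Indeed, both sides equal $1$ at $t=0$, and both have derivative $-\frac4\pi e^{-t^2/2}\int_0^te^{-b^2/2}\,db$. Thus $v''$ is a positive multiple of $e^f$, where $f(t)=t^2/4-\frac32\ln W(t)$.

Fix $t$. Let $\nu_2$ and $\nu_4$ be the second and fourth moments of the probability density on $[0,1]$ proportional to the integrand of $W(t)$. Then $0\le\nu_4\le\nu_2$, and
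\[
f'=\frac t2(1+3\nu_2),\qquad f''=\frac12+\frac32\nu_2-\frac32t^2(\nu_4-\nu_2^2)\ge\frac12-\frac32t^2\nu_2 .
\]
Since $(f')^2\ge\frac32t^2\nu_2$, we get $(e^f)''=e^f(f''+(f')^2)>0$. So $v''$ is convex.

For fixed $b\in\R$, let $\psi(w)=\frac12\left(v(b+\sqrt w)+v(b-\sqrt w)\right)$ for $w\ge0$. Then
\[
\psi'(w)=\frac14\int_0^1\left(v''(b+p\sqrt w)+v''(b-p\sqrt w)\right)dp
\]
is nondecreasing, because $v''$ is convex. By Jensen's inequality,
\[
\E v(b+a_i\zeta_i)=\psi(a_i^2)\le\E\psi(a_i^2G^2)=\E v(b+a_iG).
\]
Replace the signs by independent Gaussians one at a time. All expectations are defined since $v\ge0$, and the last one is $\E v(G)=J^2$.
\end{proof}

\begin{theorem}[Optimal Rotation]\label{thm:rot}
A randomized Hadamard transform has $\omega_Q\le J^2-1=1.6073\ldots$ in every dimension in which it exists. Conversely, there is a sequence $\epsilon_d\to0$ such that every random orthogonal $d\times d$ matrix $Q$ has $\omega_Q\ge J^2-1-\epsilon_d$.
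\end{theorem}

\begin{proof}
For the upper bound, the node may rescale its input and its centers, so assume $\|x\|^2=d$. Apply \eqref{eq:gauss} to all entries of $Qx$ with the same private threshold $T$. The output takes at most two values, so this is a $(2,0)$-encoder. Each entry of $Qx$ has the form $\sum_ia_i\zeta_i$ with $\sum_ia_i^2=1$. By Lemma~\ref{lem:eaton}, its mean squared error is at most $J^2-1$.

For the lower bound, average over a standard Gaussian input $\Gamma\in\R^d$ independent of $Q$. Whatever the law of $Q$, the vector $Q\Gamma$ is again standard Gaussian. Lemma~\ref{lem:two}, applied conditionally on $Q$ and $\Gamma$, gives
\[
d\,\omega_Q\ge\E\left[N(\Gamma)^2-\sigma(\Gamma)\right]\ge\E N(\Gamma)^2-d .
\]
Take $\Gamma$ to be the first $d$ terms of one i.i.d.\ sequence. Then $F_\Gamma\to\Phi$ uniformly, almost surely. Fatou's lemma, applied first to the integral and then to the expectation, gives $\liminf_{d\to\infty}\E N(\Gamma)^2/d\ge J^2$.
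\end{proof}

\begin{remark}\label{rem:quic}
The value $1.520$ in Table~\ref{tbl} needs two transforms and exact entries, which bring the cost to $1.125$ bits per entry in the accounting of~\cite{QUIC}. With that budget we can encode one eighth of the entries a second time, independently, and average the two copies. The bound in the proof above holds entry by entry, so one transform gives error at most $\frac{15}{16}(J^2-1)<1.507$.
\end{remark}

\section{Further Considerations}\label{sec:further}

\subsection{Shared Randomness}

Protocols such as those of~\cite{QUIC,Better} decode entry $j$ from a table $C(H_j)$ of $m$ values. The seeds $H_j$ are identically distributed and shared with the server, and the map $C(\cdot)$ may depend on $x$. The output can then take many more than $m$ values, but our lower bounds for random centers still apply.

To see this, draw a single seed $H$, use the centers $C(H)$, and sample each $Y(j)$ from its original conditional law given $H_j=H$. This preserves the law of every pair $(H_j,Y(j))$. It therefore preserves the mean, the mean squared error and the expected number of exceptional entries. Shared seeds of this kind thus give no smaller error than privately drawn centers.

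\subsection{Remaining Questions}

Theorem~\ref{thm:main} is sharp as $d/(m+s)\to\infty$. When $s/d$ is a constant, as in Table~\ref{tbl}, we do not know the exact optimum and do not claim that \eqref{eq:upper} attains it. We also do not know whether a single Hadamard transform remains an asymptotically optimal rotation for each fixed $m\ge3$.

\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
We may assume that $x$ is nonconstant and nonincreasing. Let $\Delta_t=x(t)-x(t+1)\ge0$. Between $x(t+1)$ and $x(t)$ we have $F_x=1-t/d$, so $N(x)=\sum_{t=1}^{d-1}w_t\Delta_t$. For $q=1$ we have $y(t)=w_t-w_{t-1}$ for all $t$, and summation by parts gives $N(x)=\langle x,y\rangle=\langle x-\bar x\one,y\rangle$.

Every unbiased $Y$ satisfies $\E\|Y-x\|^2=\E\|Y-\bar x\one\|^2-\sigma(x)$. It remains to show that the minimum of $\E\|Y-\bar x\one\|^2$ is $N(x)^2$.

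Let $\one_t$ be the indicator vector of $\{1,\dots,t\}$, and let $u_t=(\one_t-\frac td\one)/w_t$ for $1\le t<d$. Each $u_t$ is a two-valued unit vector, and $x-\bar x\one=\sum_tw_t\Delta_tu_t$. Choose $t$ with probability $w_t\Delta_t/N(x)$ and output $Y=\bar x\one+N(x)u_t$. This is a $(2,0)$-encoder with $\|Y-\bar x\one\|=N(x)$.

Conversely, let $Y$ be the output of any $(2,0)$-encoder, and let $P$ project onto the vectors that are constant on the level sets of $Y$. Then $Py$ takes at most two values, so $\|Py\|^2\le\|y\|^2-D_2\le1$ by Lemma~\ref{lem:hard}(ii). Since $P$ fixes $Y-\bar x\one$,
\[
N(x)=\E\langle Y-\bar x\one,Py\rangle\le\left(\E\|Y-\bar x\one\|^2\right)^{1/2}.\qedhere
\]
\end{proof}

\end{document}
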